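# The Minimax Price of Learning the Kernel in Supervised Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when the kernel used for kernel PCA is an unknown nonnegative combination of $p$ base kernels and must be learned from $m$ binary labels. Suppose that the combined kernel is bounded, that its eigenvalues are at most $i^{-\alpha}$ with $\alpha>1$, and that the target has smoothness $s$ with respect to it. In the worst case over the base kernels, we find the minimax excess risk for all $m$ and $p$, for square loss and for classification, up to constants independent of $m$ and $p$. For $s>1/2$ the price is not logarithmic in $p$. In square loss it is an additive $p/m$ until $p$ reaches $m^{1/(\alpha+1)}$. Beyond that point, a target that is a multiple of the first principal component is as hard to learn as an arbitrary element of the unit ball of the reproducing space. More generally, for $p\ge m$ a source condition matters only through its concave envelope. One adaptive algorithm, which is not computationally efficient, attains all of these rates.

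## 1 Introduction

This paper determines the statistical cost of learning the kernel in supervised kernel principal component analysis (KPCA). The scenario is due to Mohri, Rostamizadeh and Storcheus [15]. A learner uses labels to choose a nonnegative combination of $p$ base kernels, together with a linear function of the leading principal components of that combination. The margin bound of [15] grows only logarithmically with $p$, and its authors recommend using as many base kernels as one can.

A margin bound does not say whether the projection is still useful once the kernel is learned. For a fixed kernel its benefit is well understood. Suppose that the eigenvalues decay as $i^{-\alpha}$ and that the target lies in the range of the $s$-th power of the integral operator. The case $s=1/2$ is membership in the reproducing space, and larger $s$ means stronger concentration on the leading components. KPCA followed by least squares attains the optimal excess risk $m^{-2s\alpha/(2s\alpha+1)}$ for every $s\ge1/2$, whereas ridge regression does so only up to $s=1$ [4, 9].

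We show that learning the kernel can remove this benefit entirely. For a bounded combined kernel, $\alpha>1$ and $s>1/2$, the minimax excess square loss in the worst case over base kernels has order

$$
\begin{cases}
m^{-2s\alpha/(2s\alpha+1)}, & p\le m^{1/(2s\alpha+1)},\\[2pt]
p/m, & m^{1/(2s\alpha+1)}\le p\le m^{1/(\alpha+1)},\\[2pt]
\min\{1,(L/m)^{\alpha/(\alpha+1)}\}, & p\ge m^{1/(\alpha+1)},
\end{cases}
\tag{1}
$$

where $L=\log(e+p/m^{1/(\alpha+1)})$. The minimax excess classification error has the order of the square root of (1). The last line does not depend on $s$. For example, when $\alpha=s=2$, a dictionary of $m^{1/3}$ kernels can slow every algorithm from $m^{-8/9}$ to $m^{-2/3}$, even with unlimited unlabeled data. Theorem 7 also treats $s\le1/2$, other eigenvalue profiles, and general source conditions, including exact KPCA targets.

The cause is correlation between base kernels. In [15], a linear independence condition called orthogonality is used to assign each principal component to a single base kernel. The longer version [16] works with the sum of the separate covariance operators. The covariance operator of a combined kernel also contains cross-covariances, which linear independence does not remove. Our saturation examples are orthogonal in the sense of [15]. If the reproducing spaces are orthogonal in $L^2$, the price is logarithmic for every $s$ (Corollary 10).

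Learning kernels without projection has a margin bound of order $\sqrt{\log p/m}$ [7]. The fast rates of [13, 14, 17, 18] involve the spectra of the individual kernels and require, or degrade with, a measure of their incoherence. The closest of these works is that of Suzuki and Sugiyama [18], who place a source condition on each component of a sparse target. Arlot and Bach [1] select among finitely many linear smoothers and ridge paths. Here all assumptions concern the unknown combination, which may be dense. The passage from $p/m$ to a logarithmic regime has a precedent in convex aggregation [19].

Our upper bounds rest on a library of subspaces, indexed by the ways of allocating dimensions among the base kernels. The library approximates the unit ball of every combination, and power iteration started from it approximates smoother targets with few additional parameters.

## 2 Preliminaries

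Let $K_1,\dots,K_p$ be measurable positive semidefinite kernels on $\mathbb X$ with separable reproducing spaces. For $\mu\in\mathbb R_+^p$, let $K_\mu=\sum_k\mu_kK_k$, with reproducing space $\mathbb H_\mu$ and norm $\|\cdot\|_\mu$. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathbb X\times\{-1,1\}$. Put $f^*(x)=\mathrm E[y\mid x]$, and let $\|\cdot\|_2$ be the $L^2$ norm of the marginal.

The excess square loss of $h$ and the excess classification error of its sign are

$$\mathcal E(h)=\|h-f^*\|_2^2,\qquad \mathcal E_{01}(h)=\mathrm E\big[|f^*|\,1_{\operatorname{sgn}h\ne\operatorname{sgn}f^*}\big]\le\sqrt{\mathcal E(h)}.$$

For bounded $K_\mu$, let $C_\mu=\mathrm E[K_\mu(\cdot,x)\otimes K_\mu(\cdot,x)]$ be the covariance operator. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its nonzero eigenvalues and $u_i$ for its eigenfunctions, normalized in $L^2$. These are also the eigenpairs of the integral operator, and $\|u_i\|_\mu^2=1/\lambda_i$. For $\theta>0$, define the KPCA subspace and the effective dimension by

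$$E_\mu(\theta)=\operatorname{span}\{u_i:\lambda_i\ge\theta\},\qquad d_\mu(\theta)=\sum_i\min\{1,\lambda_i/\theta\}.$$

**Definition 1. *Profiles and source functions.*** A sequence $1=\gamma_1\ge\gamma_2\ge\dots>0$ is an *$M$-regular profile* if $2r\gamma_r\le M$ and $\sum_{i>r}\gamma_i\le Mr\gamma_r$ for all $r\ge1$. A *source function* is a nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$. Its *envelope* is

$$\bar\psi(\theta)=\sup_{\theta\le t\le1}\frac{\theta\,\psi(t)}{t}=\sup_{0<t\le1}\psi(t)\min\{1,\theta/t\}.$$

The profiles $i^{-\alpha}$ with $\alpha>1$ and $\exp(1-i^\beta)$ with $\beta>0$ are regular for large $M$. The envelope is within a factor of two of the least concave majorant of $\psi$. Indeed, every concave majorant dominates $\bar\psi$, and the affine function $t\mapsto\bar\psi(\theta)(1+t/\theta)$ dominates $\psi$.

The symbol $\lesssim$ hides an absolute constant, and $\lesssim_M$ hides one depending on $M$. We put $\ell(x)=x\log(e+p/x)$. This function is increasing and concave, and it satisfies

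$$x\le\ell(x)\le x+p,\qquad \ell(ax)\le a\,\ell(x)\ \ (a\ge1),\qquad \log\tbinom pb\le2\ell(b).$$

Besides textbook inequalities, we use three published results.

* **(T1)** [10, Theorem 2.2]. A family of sets defined by one polynomial inequality, of degree at most $D$ in the point and in $d$ real parameters, has VC dimension at most $2d\log_2(8eD)$.
* **(T2)** [12]. In a family of VC dimension at most $v$, any collection whose pairwise symmetric differences have probability greater than $\epsilon\in(0,1]$ has at most $e(v+1)(2e/\epsilon)^v$ members.
* **(T3)** [20, Theorem 8.1.6]. Let $\zeta$ have independent centered coordinates bounded by 3. Let $U\ni0$ be a subset of the Euclidean unit ball, with covering numbers $\mathcal N(U,\epsilon)$. With probability at least $1-2e^{-t}$, we have $\sup_{u\in U}|\langle\zeta,u\rangle|\lesssim\int_0^2\sqrt{\log\mathcal N(U,\epsilon)}\,d\epsilon+\sqrt t$.

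## 3 Learning scenario

**Definition 2. *Target class.*** Fix an $M$-regular profile $\gamma$ and a source function $\psi$. Given base kernels, $\mathcal P$ is the set of distributions for which some $\mu\in\mathbb R_+^p$ satisfies

$$\sup_xK_\mu(x,x)\le M,\qquad\lambda_i\le\gamma_i\ \text{ for all }i,\qquad f^*=\sum_iw_i\sqrt{\psi(\lambda_i)}\,u_i\ \text{ with }\sum_iw_i^2\le1.$$

The minimax risk is

$$\mathcal R=\sup_{\mathbb X,K_1,\dots,K_p}\ \inf_{\hat h}\ \sup_{\mathcal D\in\mathcal P}\mathrm E\,\mathcal E(\hat h),$$

where the learner $\hat h$ knows the base kernels and may be randomized. Define $\mathcal R_{01}$ in the same way using $\mathcal E_{01}$. Then $\mathcal R_{01}^2\le\mathcal R$.

Smoothness $s$ corresponds to $\psi(t)=t^{2s}$. The *exact KPCA class* corresponds to $\psi(t)=t\,1_{t\ge\theta}$ with $0<\theta\le1$. Its targets are the elements of $E_\mu(\theta)$ with $\|f\|_\mu\le1$. These are hypotheses of the form studied in [15], with the retained components specified by a threshold.

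We now construct the hypothesis sets of our algorithm. Fix points $x_1,\dots,x_n$, and put $\mathbf K_k=[K_k(x_a,x_b)/n]_{a,b}$ and $\mathbf K_\nu=\sum_k\nu_k\mathbf K_k$. For $\nu\in\mathbb R_+^p$, define the ridge leverage of the $k$-th kernel and the total leverage by

$$\tau_k(\nu)=\nu_k\operatorname{tr}\big(\mathbf K_k(I+\mathbf K_\nu)^{-1}\big),\qquad N(\nu)=\sum_k\tau_k(\nu)=n-\operatorname{tr}(I+\mathbf K_\nu)^{-1}.$$

The function $N$ is nondecreasing in each coordinate.

**Definition 3. *Allocation subspaces.*** An *allocation* is a vector $c\in\{0,1,2,\dots\}^p$. Write $|c|$ for its sum and $\|c\|_0$ for the size of its support. Let

$$\Delta_c=\{\nu\in\mathbb R_+^p:\tau_k(\nu)\le c_k\text{ for all }k\},$$

and let $\bar\nu\in[0,\infty]^p$ be the coordinatewise supremum of $\Delta_c$. Let $Q_c$ be the decreasing limit of $(I+\mathbf K_{\bar\nu\wedge t})^{-1}$ as $t\to\infty$. The subspace $V_c$ is spanned by the eigenvectors of $Q_c$ with eigenvalue below $1/2$.

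When $\bar\nu$ is finite, $V_c$ is an ordinary KPCA subspace of $\mathbf K_{\bar\nu}$. The next lemma uses the monotonicity of leverage under reweighting, which is also central in [6].

**Lemma 4. *One subspace per allocation.*** *We have $\dim V_c\le2|c|$. For every $\nu\in\Delta_c$ and every $u\perp V_c$, we have $u^\top\mathbf K_\nu u\le\|u\|^2$.*

*Proof.* If $\nu_k\ge\nu'_k$, then $\tau_k(\nu\vee\nu')\le\tau_k(\nu)$, because $(I+\mathbf K_{\nu\vee\nu'})^{-1}\preceq(I+\mathbf K_\nu)^{-1}$. Hence $\Delta_c$ is closed under coordinatewise maxima.

For $0<\beta<1$ and finite $t$, the set $\Delta_c$ therefore contains some $\nu\ge\beta(\bar\nu\wedge t)$. Thus $N(\beta(\bar\nu\wedge t))\le|c|$. Letting $\beta\to1$ and then $t\to\infty$ gives $\operatorname{tr}(I-Q_c)\le|c|$. Since $0\preceq Q_c\preceq I$, the dimension bound follows.

Let $P$ be the projection onto $V_c^\perp$. For $\nu\in\Delta_c$ we have $(I+\mathbf K_\nu)^{-1}\succeq Q_c\succeq P/2$. This gives $\|P(I+\mathbf K_\nu)^{1/2}\|^2\le2$, so $u^\top(I+\mathbf K_\nu)u\le2\|u\|^2$ for $u\perp V_c$. ∎

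Rounding the leverages of $\nu$ up gives an allocation of size at most $N(\nu)+p$. The next lemma removes the term $p$. It adapts the barrier method of Batson, Spielman and Srivastava [2]. See [8] for summands of higher rank and [5] for a weighted potential.

**Lemma 5. *Small allocations suffice.*** *If $N(\nu)\le d$ for an integer $d\ge1$, then some allocation with $|c|\le13d$ satisfies $u^\top\mathbf K_\nu u\le2\|u\|^2$ for all $u\perp V_c$.*

*Proof.* Put $A=\mathbf K_\nu$, $B_k=\nu_k\mathbf K_k$ and $\tau_k=\tau_k(\nu)$. We may assume $A\ne0$ and discard the indices with $B_k=0$. Let $\delta=1/(3d)$ and $\Psi(G)=\operatorname{tr}(AG^{-1})$. Call $G$ *good* if $G\succ0$ and $\Psi(G)\le d$. The matrix $G_0=I+A$ is good. We claim that if $G$ is good, then so is $G-\delta A+B_k/\tau_k$ for some $k$.

Let $z_i\in[0,d]$ be the eigenvalues of $AG^{-1}$. Then $F=G-\delta A\succ0$, and $AF^{-1}$ has eigenvalues $z_i'=z_i/(1-\delta z_i)\le3z_i/2$. The increase in potential is

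$$\beta=\Psi(F)-\Psi(G)=\delta\sum_iz_iz_i'\le\delta\sum_i(z_i')^2.$$

Set $a_k=\operatorname{tr}(AF^{-1}B_kF^{-1})$ and $b_k=\operatorname{tr}(B_kF^{-1})$. Then $\sum_ka_k=\sum_i(z'_i)^2\ge3d\beta$, while $\sum_k(\tau_k+b_k)\le5d/2$. So some $k$ has $a_k\ge\beta(\tau_k+b_k)$.

For $X\succeq0$ we have $(I+X)^{-1}\preceq I-X/(1+\operatorname{tr}X)$. Taking $X=F^{-1/2}B_kF^{-1/2}/\tau_k$ gives

$$\Psi(F+B_k/\tau_k)\le\Psi(F)-\frac{a_k}{\tau_k+b_k}\le\Psi(G),$$

which proves the claim.

Apply the claim $6d$ times starting from $G_0$, and write $\mathbf K_{\nu'}$ for the sum of the added terms $B_k/\tau_k$. Then $\|\nu'\|_0\le6d$, $\operatorname{tr}(\mathbf K_{\nu'}G_0^{-1})=6d$, and $A\preceq I+\mathbf K_{\nu'}$. Moreover,

$$N(\nu')\le N(\nu+\nu')\le\operatorname{tr}\big((A+\mathbf K_{\nu'})G_0^{-1}\big)\le7d.$$

Take $c_k=\lceil\tau_k(\nu')\rceil$ and apply Lemma 4 to $\nu'$. ∎

To benefit from smoothness above $1/2$, we use a form of the power scheme of [11].

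**Lemma 6. *Power iteration.*** *Let $A\succeq0$, and let $V$ be a subspace such that $u^\top Au\le\eta\|u\|^2$ for all $u\perp V$. If $u$ is a unit vector orthogonal to $A^jV$, then $u^\top A^iu\le\eta^i$ for $0\le i\le2j+1$.*

*Proof.* We may assume $Au\ne0$, so that all the numbers $q_i=u^\top A^iu$ are positive. By Cauchy–Schwarz, $q_{i+1}/q_i$ is nondecreasing in $i$. Since $A^ju\perp V$, we have $q_{2j+1}/q_{2j}\le\eta$. ∎

For an allocation $c$ and an integer $j\ge0$, define a hypothesis set and a penalty:

$$H_{c,j}=\{\mathbf K_\nu^jv:\ v\in V_c,\ \nu\ge0,\ \operatorname{supp}\nu\subseteq\operatorname{supp}c\},$$

$$\operatorname{pen}(c,j)=(|c|+1)\log(j+2)+\log\binom p{\|c\|_0}.$$

In particular, $H_{c,0}=V_c$.

**Algorithm.** Draw fair bits $\xi_1,\dots,\xi_m\in\{0,1\}$. To predict at a point $x$, put $n=m+1$ and $x_n=x$, and form

$$\mathbf z=n^{-1/2}(2\xi_1y_1,\dots,2\xi_my_m,0).$$

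Find $\hat w$ by minimizing, to within $1/n$, the criterion

$$\|\mathbf z-w\|^2+\kappa\operatorname{pen}(c,j)/n\qquad\text{over all }c,\ j\text{ and }w\in H_{c,j}.$$

Here $\kappa$ is an absolute constant fixed in Lemma 8. Output $\hat h(x)=\sqrt n\,\hat w_n$, clipped to $[-1,1]$. To make the choice symmetric and measurable, shuffle the $n$ points at random, take the first near-minimizer in a fixed enumeration of rational parameters, and undo the shuffle. The algorithm does not use $M$, $\gamma$ or $\psi$.

## 4 Generalization bounds

With infima over integers $r\ge1$, define

$$\rho_{\rm lin}=\inf_r\Big\{\psi(\gamma_r)+\frac{r+p}m\Big\},\qquad\rho_{\log}=\inf_r\Big\{\bar\psi(\gamma_r)+\frac{r\log(e+p/r)}m\Big\},$$

and put $\rho=\min\{1,\rho_{\rm lin},\rho_{\log}\}$.

**Theorem 7. *Minimax rates.*** *Let $\gamma$ be an $M$-regular profile, let $\psi$ be a source function, and let $m,p\ge1$.*

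*(i) We have $\mathcal R\ge\mathcal R_{01}^2\gtrsim\rho$, even if the learner knows the marginal distribution.*

*(ii) For all base kernels and all $\mathcal D\in\mathcal P$, the algorithm satisfies*

$$\mathrm E\,\mathcal E(\hat h)\lesssim_M\begin{cases}\min\{1,\rho_{\log}\}&\text{for every }\psi,\\ \rho\,\log(s+3)&\text{if }\psi(t)=t^{2s}\text{ with }s>0,\\ \rho\,\log\log(16m)&\text{if }\psi(t)\le t\text{ for all }t.\end{cases}$$

*(iii) The factor $\log\log m$ cannot be removed. For $\gamma_i=i^{-\alpha}$ and all large $m$, there are a value of $p$ and an exact KPCA class with $\mathcal R\ge\mathcal R_{01}^2\gtrsim\rho\log\log m$.*

The learner can thus keep the source condition and pay $p/m$, or pay a logarithmic factor and keep only the concave envelope. Both $\mathcal R$ and $\mathcal R_{01}^2$ have order $\rho$ for every power $\psi$. The same holds for every $\psi$ when $p\ge m$, since then $\rho_{\rm lin}\ge1$.

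To obtain (1), take $\gamma_i=i^{-\alpha}$ and $s>1/2$. Then $\rho_{\rm lin}$ has order $m^{-2s\alpha/(2s\alpha+1)}+p/m$, and $\bar\psi(t)=t$. At $r=(m/L)^{1/(\alpha+1)}$ we have $L\le\log(e+p/r)\le2L$, so the two terms of $\rho_{\log}$ balance there. Hence $\min\{1,\rho_{\log}\}$ has the order of the last line of (1).

Every exact KPCA class also has $\bar\psi(t)=t$. This includes $\theta=1$, where the target is a multiple of the first principal component. For $p\ge m^{1/(\alpha+1)}$, all these classes therefore have the same rate as the class $s=1/2$, which involves no projection.

The proof of (ii) starts with a penalized selection argument in the manner of [3]. Write $Jf=n^{-1/2}(f(x_1),\dots,f(x_n))$.

**Lemma 8. *Selection.*** *For a suitable absolute constant $\kappa$ and every $\mathcal D$,*

$$\mathrm E\,\mathcal E(\hat h)\lesssim\mathrm E\inf_{c,j}\Big\{\operatorname{dist}(Jf^*,H_{c,j})^2+\frac{\operatorname{pen}(c,j)}n\Big\},$$

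*where $x_1,\dots,x_n$ are independent draws from the marginal.*

*Proof.* Consider the symmetric experiment in which all $n$ triples $(x_a,y_a,\xi_a)$ are i.i.d. and $\mathbf z_a=2\xi_ay_a/\sqrt n$. The algorithm runs this experiment conditioned on $\xi_n=0$, an event of probability $1/2$. With $w^*=Jf^*$, exchangeability gives

$$\mathrm E\,\mathcal E(\hat h)\le2\,\mathrm E\big(\sqrt n\,\hat w_n-f^*(x_n)\big)^2=2\,\mathrm E\|\hat w-w^*\|^2,$$

where the last two expectations refer to the symmetric experiment. Now condition on the points. Then $\mathbf z=w^*+\zeta/\sqrt n$, where $\zeta$ is as in (T3).

Let $U_{c,j}$ consist of $0$ and the unit vectors in the directions $w-w^*$, for $w\in H_{c,j}$. The set $H_{c,j}$ is parametrized by polynomials of degree at most $j+1$ in at most $3|c|$ variables. By (T1), the half-spaces $\{g:\langle g,w-w^*\rangle>0\}$ have VC dimension $\lesssim\operatorname{pen}(c,j)$.

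Two half-spaces with unit normals $u,u'$ differ on a set of standard Gaussian measure $\angle(u,u')/\pi\ge\|u-u'\|/\pi$. So (T2) gives $\log\mathcal N(U_{c,j},\epsilon)\lesssim\operatorname{pen}(c,j)\log(4/\epsilon)$ for $\epsilon\le2$. Put $Z_{c,j}=\sup_{u\in U_{c,j}}|\langle\zeta,u\rangle|$. By (T3), for an absolute constant $\kappa_0$,

$$\Pr\big[Z_{c,j}^2>\kappa_0(\operatorname{pen}(c,j)+t)\big]\le2e^{-t}.$$

There are $\binom pb\binom{a-1}{b-1}$ allocations with sum $a\ge1$ and support size $b$. Therefore

$$\sum_{c,j}e^{-2\operatorname{pen}(c,j)}\le\sum_{a,j\ge0}2^a(j+2)^{-2a-2}\le2.$$

A union bound shows that $\Xi=\sup_{c,j}(Z_{c,j}^2-3\kappa_0\operatorname{pen}(c,j))_+$ has mean at most $4\kappa_0$. Take $\kappa=6\kappa_0$. For every $w\in H_{c,j}$,

$$\frac2{\sqrt n}|\langle\zeta,w-w^*\rangle|\le\frac12\|w-w^*\|^2+\frac{\kappa\operatorname{pen}(c,j)+2\Xi}n.$$

Expand the criterion at $\hat w$ and at $w$, and apply this inequality to both. The result is

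$$\|\hat w-w^*\|^2\le3\|w-w^*\|^2+\frac{4\kappa\operatorname{pen}(c,j)+8\Xi+2}n.$$

Since $\operatorname{pen}(c,j)\ge\log2$, the lemma follows. ∎

**Proposition 9. *Oracle inequalities.*** *Let $\mathcal D$ be arbitrary and let $\sup_xK_\mu(x,x)\le M$. Let $\theta>0$, $d\ge\max\{1,d_\mu(\theta)\}$ and $f\in E_\mu(\theta)$. Then*

$$\mathrm E\,\mathcal E(\hat h)\lesssim\|f-f^*\|_2^2+\theta\|f\|_\mu^2+\frac{\ell(d)}m.\tag2$$

*Moreover, for every integer $j\ge0$ and every $b\ge\max\{1,\|\mu\|_0\}$,*

$$\mathrm E\,\mathcal E(\hat h)\lesssim\|f-f^*\|_2^2+\frac{\theta^{2j+1}}{4^j}\|C_\mu^{-j}f\|_\mu^2+\frac{M\|f\|_\mu^2+(d+b)\log(j+2)+\ell(b)}m.\tag3$$

*Proof.* Since $\mathrm E\|J(f-f^*)\|^2=\|f-f^*\|_2^2$, it suffices to approximate $Jf$ in Lemma 8. Regard $J$ as an operator on $\mathbb H_\mu$. Then $JJ^*=\mathbf K_\mu$, and $\hat C=J^*J$ has mean $C_\mu$.

Let $\Pi$ be the projection onto $E_\mu(\theta)$. Ky Fan's principle gives $N(\mu/\theta)\le\operatorname{rank}\Pi+\theta^{-1}\operatorname{tr}((I-\Pi)\hat C)$. Thus $\mathrm E\,N(\mu/\theta)\le d$. Since $N(2\nu)\le2N(\nu)$, we also have $\mathrm E\,N(2\mu/\theta)\le2d$.

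For (2), apply Lemma 5 to $\mu/\theta$ with the integer $\hat d=\lfloor N(\mu/\theta)\rfloor+1$. Every unit vector $u\perp V_c$ satisfies

$$\langle u,Jf\rangle^2\le(u^\top\mathbf K_\mu u)\|f\|_\mu^2\le2\theta\|f\|_\mu^2.$$

This bounds $\operatorname{dist}(Jf,V_c)^2$. Also $\operatorname{pen}(c,0)\lesssim\ell(\hat d)$, and $\mathrm E\,\ell(\hat d)\le\ell(2d)$ by concavity.

For (3), put $c_k=\lfloor\tau_k(2\mu/\theta)\rfloor+1$ on the support of $\mu$, and $c_k=0$ elsewhere. Then $\mathrm E|c|\le2d+b$, which bounds the penalty as required. By Lemma 4, Lemma 6 applies to $\mathbf K_\mu$ and $V_c$ with $\eta=\theta/2$. The subspace $W=\mathbf K_\mu^jV_c$ lies in $H_{c,j}$. For a unit vector $u\perp W$, any $g\in\mathbb H_\mu$ and any $i\le j$,

$$|\langle u,J\hat C^ig\rangle|\le(u^\top\mathbf K_\mu^{2i+1}u)^{1/2}\|g\|_\mu\le\eta^{i+1/2}\|g\|_\mu.\tag4$$

The functions $f_i=C_\mu^{-i}f$ do not depend on the sample, and telescoping gives

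$$f=\hat C^jf_j+\sum_{i=0}^{j-1}\hat C^i(C_\mu-\hat C)f_{i+1}.$$

The vector $\hat Cf_{i+1}$ is an average of $n$ independent copies of $f_{i+1}(x)K_\mu(\cdot,x)$. Hence

$$\mathrm E\|(C_\mu-\hat C)f_{i+1}\|_\mu^2\le\frac Mn\|f_{i+1}\|_2^2\le\frac Mn\,\theta^{-2i-1}\|f\|_\mu^2.$$

By (4) and Minkowski's inequality,

$$\big(\mathrm E\operatorname{dist}(Jf,W)^2\big)^{1/2}\le\eta^{j+1/2}\|f_j\|_\mu+\sqrt{M/n}\,\|f\|_\mu\sum_{i\ge0}2^{-i-1/2}.$$

Together with Lemma 8, this proves (3). ∎

*Proof of Theorem 7(ii).* Clipping ensures $\mathcal E(\hat h)\le4$. Fix $r$, and put $\theta=\gamma_r$ and $d=(1+M)r$. Regularity gives $d\ge d_\mu(\theta)$. Write $f^*=\sum_ia_iu_i$ and take $f=\sum_{\lambda_i\ge\theta}a_iu_i$. Then

$$\|f-f^*\|_2^2\le\psi(\theta),\qquad\theta^{2j+1}\|C_\mu^{-j}f\|_\mu^2=\sum_{\lambda_i\ge\theta}a_i^2\Big(\frac\theta{\lambda_i}\Big)^{2j+1}\le\sup_{\theta\le t\le1}\psi(t)\Big(\frac\theta t\Big)^{2j+1}.$$

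For $j=0$ the supremum is $\bar\psi(\theta)$, so (2) gives the first bound. If $\psi(t)=t^{2s}$ with $s\le1/2$, then $\bar\psi=\psi$ and $\rho_{\log}\le\rho_{\rm lin}$, and we are done.

In the remaining cases $\psi(t)\le t$, so $\|f\|_\mu\le1$. Apply (3) with $b=p$. For $\psi(t)=t^{2s}$, take $j=\lceil s\rceil$, which makes the supremum equal to $\psi(\theta)$. For general $\psi(t)\le t$, take $j=\lceil\log_2m\rceil$, which makes the second term of (3) at most $1/m$. Minimizing over $r$ gives $\rho_{\rm lin}\log(s+3)$ and $\rho_{\rm lin}\log\log(16m)$ respectively. Combining these with the first bound finishes the proof. ∎

**Corollary 10. *Uncorrelated kernels.*** *Let $\psi(t)=t^{2s}$ and $\mathcal D\in\mathcal P$. If the reproducing spaces of the base kernels are mutually orthogonal in $L^2$, then*

$$\mathrm E\,\mathcal E(\hat h)\lesssim_M\log(s+3)\,\inf_r\{\gamma_r^{2s}+\ell(r)/m\}.$$

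*Proof.* Only $s>1/2$ needs an argument. The integral operator of $K_\mu$ is the orthogonal sum of those of the kernels $\mu_kK_k$. In the preceding proof, at most $d$ of these have an eigenvalue of at least $\theta$. Setting the other weights to zero preserves all eigenpairs with $\lambda_i\ge\theta$ and increases neither $d_\mu(\theta)$ nor $K_\mu(x,x)$. Apply (3) with $b=d$. ∎

## 5 Lower bounds

All our examples use the following design, with parameters $r\ge1$ and $q\ge2$. With probability $1/2$, the point lies in a finite set $\mathbb X_0$. Otherwise it is a pair $(i,\sigma)$, where $i$ is uniform on $[r]$ and $\sigma\in\{-1,1\}^q$ is independent of $i$. We require $\mathrm E\,\sigma_l\sigma_{l'}\le0$ for $l\ne l'$.

Let $e_{i,l}(i',\sigma)=\sqrt{2r}\,1_{i'=i}\,\sigma_l$, with $e_{i,l}=0$ on $\mathbb X_0$. These functions are orthonormal when $\sigma$ is uniform. Unused base kernels are set to zero.

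**Lemma 11. *Testing bound.*** *For $\omega\in[q]^r$, let $f_\omega$ be a regression function with $f_\omega(i,\sigma)=\epsilon\sigma_{\omega_i}$ whose values on $\mathbb X_0$ do not depend on $\omega$. Suppose $0\le\epsilon\le1$ and $m\epsilon^2\le\frac12r\log q$. For uniform $\omega$, every learner incurs expected excess classification error at least $\epsilon/80$ outside $\mathbb X_0$.*

*Proof.* A label with mean $\pm\epsilon$ has Kullback–Leibler divergence at most $\epsilon^2$ from a fair sign. So the mutual information between $\omega$ and $S$ is at most $m\epsilon^2/2$. The conditional entropies therefore satisfy $\sum_iH(\omega_i\mid S)\ge\frac34r\log q$.

Let $\pi_i$ be the posterior of $\omega_i$, and let $\delta=1-\frac1r\sum_i\mathrm E\max_l\pi_i(l)$. Fano's inequality and the concavity of the binary entropy $h_2$ give $\frac34\log q\le h_2(\delta)+\delta\log q$. Since $h_2(0.1)<0.47\log2$, we get $\delta>0.1$.

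The assumption on $\sigma$ gives $\mathrm E_\sigma(\sum_l\pi_i(l)\sigma_l)^2\le\max_l\pi_i(l)$. By Cauchy–Schwarz, the expected correlation of any predicted sign with $\sigma_{\omega_i}$ is at most $\sqrt{0.9}<0.95$. The excess error is at least $\frac12\cdot\epsilon\cdot\frac{0.05}2$. ∎

*Proof of Theorem 7(i).* Let $\mathbb X_0$ be a single point, and put $e_0=\sqrt2\,1_{\mathbb X_0}$.

*An unknown first component.* Let $r\le p/2$ and $q=\lfloor p/r\rfloor$, and let $\sigma$ be uniform. Choose $t\in[\gamma_r,1]$ with $\gamma_r\psi(t)/t\ge\bar\psi(\gamma_r)/2$. Use the $rq$ base kernels $\phi_{i,l}\otimes\phi_{i,l}$, where

$$\phi_{i,l}=\sqrt{t-\gamma_r}\,e_0+\sqrt{r\gamma_r}\,e_{i,l}.$$

Given $\omega$, put weight $1/r$ on each pair $(i,\omega_i)$. Write $g=r^{-1/2}\sum_ie_{i,\omega_i}$ and $\phi=\sqrt{t-\gamma_r}\,e_0+\sqrt{\gamma_r}\,g$. Expanding the sum gives

$$K_\mu=\phi\otimes\phi+\gamma_r\Big(\sum_ie_{i,\omega_i}\otimes e_{i,\omega_i}-g\otimes g\Big).$$

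The operator in parentheses is a projection of rank $r-1$ that annihilates $\phi$. So $\phi/\sqrt t$ is a leading unit eigenfunction, with eigenvalue $t$, and the other $r-1$ eigenvalues equal $\gamma_r$. Also $K_\mu(x,x)\le\max\{2,2r\gamma_r\}\le M$.

For $\beta^2\le\psi(t)/2$, the function $f_\omega=\beta\phi/\sqrt t$ is bounded by 1 and defines a member of $\mathcal P$. It has the form required by Lemma 11, with $\epsilon^2=2\beta^2\gamma_r/t$. Every $\epsilon^2\le\bar\psi(\gamma_r)/2$ is therefore available. Since $\log q\ge\frac13\log(e+p/r)$, we obtain

$$\mathcal R_{01}^2\gtrsim\min\{\bar\psi(\gamma_r),\ell(r)/m\}\qquad(1\le r\le p/2).\tag5$$

*A known kernel.* Let $q=2$ and $\sigma_2=-\sigma_1$, and use the single kernel $\gamma_r\sum_ie_{i,1}\otimes e_{i,1}$. It has $r$ eigenvalues equal to $\gamma_r$, and its diagonal is at most $M$. The functions $f_\omega$ that vanish on $\mathbb X_0$ define members of $\mathcal P$ whenever $\epsilon^2\le\psi(\gamma_r)$. Hence

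$$\mathcal R_{01}^2\gtrsim\min\{\psi(\gamma_r),r/m\}\qquad(r\ge1).\tag6$$

*Combining the bounds.* Let $a_r$ be nonincreasing with $a_1=1$, and let $b_r$ increase to infinity with $b_{r+1}\le2b_r$. Then some $r$ satisfies

$$4\min\{a_r,b_r\}\ge\min\big\{1,\inf_{r'}(a_{r'}+b_{r'})\big\}.$$

To see this, take the first $r'$ with $a_{r'}\le b_{r'}$, and put $r=\max\{1,r'-1\}$.

Applied to (6), this gives $\mathcal R_{01}^2\gtrsim\min\{1,\rho_0\}$, where $\rho_0=\rho_{\rm lin}-p/m\ge1/m$. This settles the case $p=1$.

It also gives an $r$ with $\min\{\bar\psi(\gamma_r),\ell(r)/m\}\ge\rho/4$. If $r\le p/2$, then (5) finishes the proof. Otherwise, (5) at $\lfloor p/2\rfloor$ and the monotonicity of $\bar\psi$ give $\mathcal R_{01}^2\gtrsim\min\{\rho,p/m\}$. Finally, $\min\{\rho,p/m\}+\min\{1,\rho_0\}\ge\rho$. In each construction the marginal does not depend on $\omega$. ∎

The functions $\phi_{i,l}$ are linearly independent, so the kernels behind (5) are orthogonal in the sense of [15]. Their weights sum to one. When $\psi(t)\le t$ we may take $t=1$, and the eigengap is then at least $1-\gamma_r$. A large eigengap therefore does not prevent saturation.

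*Proof of Theorem 7(iii).* Put $D=\lfloor\sqrt{\log m}\rfloor$, $p=D+1$ and $\theta=(4D)^{-\alpha}$. For the exact KPCA class with threshold $\theta$, taking $r=4D+1$ in $\rho_{\rm lin}$ gives $\rho\le7D/m$.

Use the design with $r=q=D$ and uniform $\sigma$. Let $\mathbb X_0$ consist of $D$ equally likely points, with normalized indicators $e_1,\dots,e_D$. For $a,l\in[D]$, set

$$s_a=\theta(2+a/D),\qquad t_l=t_0(1+l/D),\qquad t_0=D^{-3\alpha}.$$

For large $m$, all distances between these numbers lie in $[t_0/D,1]$. Let $G_{a,l}=1/(s_a-t_l)$. By the inversion formula for Cauchy matrices, each entry of $G^{-1}$ is, up to sign, a ratio of products of $O(D)$ such distances. Its size is thus at most $D^{O(D)}=m^{o(1)}$.

Let $\epsilon^2=D\log D/(2m)$. Define an operator $B$ by $Be_{i,l}=0$ and

$$Be_a=\frac{\epsilon}{\sqrt{2\theta}}\sum_{i,l}(G^{-1})_{l,a}\,e_{i,l}.$$

Then $\|B\|\le m^{-1/2+o(1)}$. Identifying finite-rank operators with their kernels, take the $D+1$ base kernels

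$$K_i=\sum_le_{i,l}\otimes e_{i,l}\quad(i\in[D]),\qquad K_0=\sum_as_a\,e_a\otimes e_a+t_0\sum_{i=1}^DK_i+B+B^*.$$

For large $m$ we have $\|B+B^*\|<t_0$, so $K_0$ is positive semidefinite. The combination $K_0+\sum_i(t_{\omega_i}-t_0)K_i$ has $D$ eigenvalues in $[\theta,4\theta]$ and $D^2$ eigenvalues at most $3t_0$. These obey the profile, because $4\theta\le D^{-\alpha}$ and $3t_0\le(D+D^2)^{-\alpha}$. The diagonal of the combination is at most $\max\{6D\theta,4D^2t_0\}\le2\le M$.

Let $P_\omega$ be its top-$D$ spectral projection, and put

$$\tilde f_\omega=\sqrt{\theta/D}\;P_\omega\sum_ae_a.$$

Then $\tilde f_\omega\in E_\mu(\theta)$ and $\|\tilde f_\omega\|_\mu^2\le\|\tilde f_\omega\|_2^2/\theta\le1$. The unperturbed spectral gap is at least $\theta$. Expanding the resolvent in the contour integral for $P_\omega$ gives

$$P_\omega e_a=e_a+\sum_{i,l}\frac{\langle Be_a,e_{i,l}\rangle}{s_a-t_{\omega_i}}\,e_{i,l}+O(\|B\|^2/\theta^2)$$

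in $L^2$. On the span of our basis functions, $\|\cdot\|_\infty\le\sqrt2D\|\cdot\|_2$. Summing over $a$ and using $G^{-1}G=I$, we get

$$\|\tilde f_\omega-f_\omega\|_\infty\le m^{-1+o(1)},$$

where $f_\omega=\sqrt{2\theta}$ on $\mathbb X_0$ and $f_\omega(i,\sigma)=\epsilon\sigma_{\omega_i}$.

For large $m$ both functions are bounded by $1/2$. So $\tilde f_\omega$ defines a member of $\mathcal P$, and the two laws of $S$ have divergence at most $m^{-1+o(1)}$. By Pinsker's inequality, their total variation distance is $o(1)$.

Outside $\mathbb X_0$, the function $\tilde f_\omega$ has the sign of $f_\omega$ and at least half its magnitude. The excess error there under $f_\omega$ is always at most $\epsilon$, so changing the law of $S$ alters its mean by $o(\epsilon)$. Lemma 11 now gives $\mathcal R_{01}\ge\epsilon/160-o(\epsilon)$. Since $\epsilon^2\gtrsim\rho\log\log m$, the proof is complete. ∎

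## 6 Conclusion

For bounded combined kernels with regular spectra, we have determined the worst-case price of learning the kernel in supervised KPCA. The rates are exact up to constants for power source conditions, and for all source conditions when $p\ge m$. For exact KPCA targets with fewer kernels they are exact up to a factor $\log\log m$, which is sometimes necessary.

Adding base kernels costs only a logarithmic factor for smoothness up to $1/2$, and for every smoothness if the kernels are uncorrelated. In general, polynomially many kernels can cancel the gain that comes from concentration of the target on the leading components. It remains open which correlated dictionaries preserve that gain, and for which of them the rates can be attained efficiently.
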